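\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\est}{\mathrm{Est}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\grid}{\mathcal{P}}

\title{A Short Proof of Sub-linear Regret for Equilibrium Pricing with Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A market operator who does not know its suppliers' costs must learn market-clearing prices from the quantities they produce. For costs that vary with an observed context, Jalota, Sun, and Azizan proved that an online regression oracle with regret $\est(T)$ yields unmet demand, cost regret, and payment regret of order $T^{2/3}\est(T)^{1/3}$. Their proof goes through contextual bandits and martingale concentration. We obtain their guarantee from an argument of a few lines that uses no probability. The operator posts the lowest grid price whose forecast supply covers the demand, and reports any oversupply to the oracle as if it had occurred one grid step lower. The market imbalance is then at most the oracle's error in every period. Under the same assumptions, this gives the stronger bound $O(\sqrt{T\,\est(T)})$, and it also covers misspecified models. We also give a short, self-contained proof of the theorem for the original randomized algorithm, with its original parameters.
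\end{abstract}

\section{Introduction}

When suppliers have convex costs, a single price can induce them to meet a given demand at the least total cost. Computing this \emph{equilibrium} price requires their cost functions. In applications such as electricity markets, those functions are private and change with conditions such as the weather. The operator sees the conditions, the demand, and how much is produced at the price it posts.

Jalota, Sun, and Azizan~\cite{jsa} formulated this as an online learning problem over $T$ periods. Their main and most general theorem lets both the demand and the costs vary, and bounds three regret metrics in terms of the regret of an online regression oracle.\footnote{This is Theorem~3 of~\cite{jsa}, made formal as Theorems~4 and~5, and it concerns their Algorithm~4. We use the numbering of the version whose formal analysis is Appendix~F.} They regard each price on a grid as a bandit arm whose loss is the absolute gap between supply and demand.

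Taking the absolute value discards useful information. Supply is too low at the lowest price and sufficient at the highest, and the operator sees on which side it has erred. In this work, we use that sign in place of the bandit argument.

\subsection{Contributions}

We first give a deterministic algorithm (Section~\ref{sec:det}) that, with $K$ grid prices and an $\varepsilon$-misspecified model, has regret
\[
O\Big(\sqrt{T\,\est(T)}+\varepsilon T+T/K\Big)
\]
on all three metrics. This implies the bound of~\cite{jsa} for every $K$ and every oracle. It also removes a factor $\sqrt K$ from the first two terms, and it has no failure probability. The proof consists of a check of two signs and the Cauchy--Schwarz inequality. It needs no exploration distribution, learning rate, or concentration inequality.

The theorem of~\cite{jsa} names a particular randomized algorithm, so we next prove it for that algorithm as well (Section~\ref{sec:igw}). This proof keeps a known one-period inequality, which we rederive. It measures forecast errors against the true supply rather than against its best approximation in the model class. The oracle's guarantee then holds for these errors on every sample path, and one use of Markov's inequality replaces the three Freedman-type estimates and the cross-term analysis of~\cite{jsa}.

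Both proofs use one elementary lemma about supply curves, proved in Appendix~\ref{app:lemma}, and no result from earlier work. Finally, Section~\ref{sec:ext} treats noisy observations and fixed costs.

\section{Literature Review}

The only earlier proof of the theorem that we know is the one in~\cite{jsa}. It adapts the reduction from contextual bandits to regression of Foster and Rakhlin~\cite{fr20}, which uses the inverse gap weighting of Abe and Long~\cite{al99}. Streamlined treatments of that reduction appear in~\cite{fgmz,fr23}. Inequality~\eqref{eq:igw} below is the one-period bound from this line of work, and the exponential-moment step after it is standard. Our deterministic proof uses neither.

Choosing an input whose predicted output equals a target, so that tracking error becomes prediction error, is the certainty-equivalence idea of adaptive control~\cite{aw73,grc80}. It does not apply directly here, because the forecasts of a general oracle may be discontinuous in the price and may never equal the demand.

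Our remedy comes from calibrated forecasting. Foster~\cite{f99} and Foster and Hart~\cite{fh21} randomize between adjacent grid points at which a function changes sign, and Gupta and Ramdas~\cite{gr22} let the forecaster announce both points. Closest to our algorithm, Arunachaleswaran, Collina, Roth, and Shi~\cite{acrs} announce one of the two points and, after seeing the outcome, update their records at whichever point is favorable. Our contribution is to apply this device to the input of a regression oracle, where it reduces equilibrium pricing to regression.

For fixed costs, the logarithmic bound in Section~\ref{sec:fixed} is an analogue of the bound of Mao, Paes Leme, and Schneider~\cite{mps} for learning a Lipschitz function of one variable.

\section{Model}

We recall the market of~\cite{jsa} (Section~\ref{sec:market}) and its performance metrics (Section~\ref{sec:metrics}).

\subsection{Market Model}\label{sec:market}

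There are $n$ suppliers. In period $t$, supplier $i$ has a private, increasing, differentiable cost function $c_{it}$ on $[0,\infty)$ that is $\mu$-strongly convex and $\ell$-smooth:
\begin{equation}\label{eq:costs}
\mu(y-x)\le c_{it}'(y)-c_{it}'(x)\le \ell(y-x)\qquad\text{for }0\le x\le y .
\end{equation}
At price $p$, it produces the quantity $x_{it}(p)$ that maximizes $px-c_{it}(x)$ over $x\ge0$. The total supply is $S_t(p)=\sum_i x_{it}(p)$. The demand is $d_t\in(0,\bar d\,]$, and prices are normalized so that the equilibrium price $p_t^*$, which solves $S_t(p_t^*)=d_t$, lies in $[0,1]$. The operator sees $d_t$, posts $p_t\in[0,1]$, and observes $y_t=S_t(p_t)$.

\subsection{Performance Metrics}\label{sec:metrics}

The \emph{unmet demand} $U_T$, \emph{cost regret} $C_T$, and \emph{payment regret} $P_T$ are the respective sums over $t\le T$ of
\begin{equation}\label{eq:terms}
\big(d_t-S_t(p)\big)_+,\qquad
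\sum_{i=1}^n\big[c_{it}(x_{it}(p))-c_{it}(x_{it}(p_t^*))\big],\qquad
pS_t(p)-p_t^*d_t ,
\end{equation}
evaluated at $p=p_t$. As in~\cite{jsa}, all three are controlled by the imbalance between supply and demand. Put $L=n/\mu$ and $\kappa=1+\ell\bar d$.

\begin{lemma}[Supply and Imbalance]\label{lem:market}
In every period $t$:
\begin{enumerate}
\item[(i)] $S_t$ is nondecreasing and $L$-Lipschitz, $0=S_t(0)<d_t\le S_t(1)$, and $p_t^*$ is unique.
\item[(ii)] For $p\in[0,1]$, each quantity in~\eqref{eq:terms} is at most $\kappa|S_t(p)-d_t|$. Each is also at most $(L+\bar d)|p-p_t^*|$.
\end{enumerate}
\end{lemma}

The lemma follows from the suppliers' optimality conditions; see Appendix~\ref{app:lemma}.

\section{Time-Varying Cost Functions}

We state the theorem of~\cite{jsa} in Section~\ref{sec:statement}. We then prove a stronger bound for a deterministic algorithm (Section~\ref{sec:det}) and the stated bound for the original algorithm (Section~\ref{sec:igw}).

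\subsection{Contexts and the Regression Oracle}\label{sec:statement}

Before posting a price, the operator sees a context $\theta_t$ that determines the costs in an unknown way. Thus $S_t(p)=S(p;\theta_t)$ for an unknown function $S$. Contexts and demands are arbitrary and may depend on earlier periods. The operator has a function class $\F$ that is \emph{$\varepsilon$-misspecified}, meaning that some $\bar f\in\F$ satisfies
\begin{equation}\label{eq:mis}
|\bar f(p;\theta)-S(p;\theta)|\le\varepsilon\qquad\text{for all }p,\theta .
\end{equation}

\begin{definition}[Online Regression Oracle~\cite{fr20,jsa}]
In each period, the oracle provides a forecast $\hat f_t$ based on its earlier examples, and then receives a new example $((q_t,\theta_t),y_t)$. For some number $\est(T)\ge0$ and every sequence of examples with labels in the range of possible supplies, it guarantees
\begin{equation}\label{eq:oracle}
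\sum_{t=1}^T\big(\hat f_t(q_t;\theta_t)-y_t\big)^2\le\est(T)+\inf_{f\in\F}\sum_{t=1}^T\big(f(q_t;\theta_t)-y_t\big)^2 .
\end{equation}
\end{definition}

We abbreviate $\hat f_t(p;\theta_t)$ to $\hat f_t(p)$. Fix $K\ge2$, let $h=1/(K-1)\le 2/K$, and let $\grid=\{0,h,2h,\dots,1\}$.

The algorithm of~\cite{jsa} is \emph{inverse gap weighting}. With $u_t(p)=|\hat f_t(p)-d_t|$, it draws $p_t\in\grid$ from
\begin{equation}\label{eq:delta}
\Delta_t(p)=\frac{1}{\lambda_t+2\gamma\big(u_t(p)-\min_{\grid}u_t\big)},
\end{equation}
where $\lambda_t>0$ makes the probabilities sum to one. It then gives the oracle the example $((p_t,\theta_t),y_t)$. For a randomized algorithm, the \emph{averaged} metrics are obtained by averaging each term in~\eqref{eq:terms} over that period's price distribution.

\begin{theorem}[Jalota, Sun, and Azizan]\label{thm:jsa}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] There is an algorithm that uses the oracle and posts prices in $\grid$ for which, with probability at least $1-\delta$, each of the three averaged metrics is at most
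\begin{equation}\label{eq:target}
O\Big(\sqrt{KT\,\est(T)}+\varepsilon\sqrt K\,T+\frac TK+\sqrt{KT\log(1/\delta)}\Big).
\end{equation}
\item[(b)] If the forecasts are bounded, as assumed in~\cite{jsa}, then inverse gap weighting is such an algorithm when $\gamma=\sqrt{KT/D}$, where $D=\est(T)+\varepsilon^2T+\log(1/\delta)$.
\end{enumerate}
The implied constant depends only on $n,\mu,\ell,\bar d$ and, in (b), the bound on the forecasts.
\end{theorem}

For $\varepsilon=0$ and fixed $\delta$, taking $K$ of order $(T/\est(T))^{1/3}$ gives the rate $T^{2/3}\est(T)^{1/3}$.

\subsection{A Deterministic Algorithm and Its Regret}\label{sec:det}

Algorithm~\ref{alg:det} posts the cheapest price that the forecast deems sufficient. A shortage shows that the forecast was too high at that price. A surplus counts against the forecast one step lower, where a shortage was predicted. The algorithm reports the observed supply at whichever of these two prices is at fault.

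\begin{algorithm}[ht]
\For{$t=1,\dots,T$}{
Receive $\theta_t$, $d_t$, and the forecast $\hat f_t$\;
Post the least $p_t\in\grid$ with $\hat f_t(p_t)\ge d_t$, or $p_t=1$ if there is none\;
Observe $y_t=S_t(p_t)$\;
Set $q_t=p_t-h$ if $y_t>d_t$, and $q_t=p_t$ otherwise\;
Give the oracle the example $((q_t,\theta_t),y_t)$\;
}
\caption{Lowest Sufficient Price}\label{alg:det}
\end{algorithm}

\begin{theorem}\label{thm:det}
For every oracle and every sequence of contexts and demands, Algorithm~\ref{alg:det} satisfies
\[
\max\{U_T,C_T,P_T\}\le\kappa\sum_{t=1}^T|y_t-d_t|\le\kappa\Big(\sqrt{T\,\est(T)}+\varepsilon T+LhT\Big).
\]
In particular, Theorem~\ref{thm:jsa}(a) holds.
\end{theorem}

\begin{proof}
Recall that $S_t(0)<d_t\le S_t(1)$.
\begin{itemize}
\item If $y_t<d_t$, then $p_t\ne1$, so the pricing rule gives $y_t<d_t\le\hat f_t(q_t)$.
\item If $y_t>d_t$, then $p_t\ne0$, so $q_t$ is a grid price that the rule rejected. Hence $\hat f_t(q_t)<d_t<y_t$.
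\end{itemize}
In both cases, and trivially if $y_t=d_t$,
\[
|y_t-d_t|\le|\hat f_t(q_t)-y_t| .
\]
Since $|q_t-p_t|\le h$, condition~\eqref{eq:mis} and the Lipschitz bound give $|\bar f(q_t;\theta_t)-y_t|\le\varepsilon+Lh$. Taking $f=\bar f$ in~\eqref{eq:oracle} therefore yields
\[
\sum_{t=1}^T(y_t-d_t)^2\le\est(T)+T(\varepsilon+Lh)^2 .
\]
By Cauchy--Schwarz, $\sum_t|y_t-d_t|\le\sqrt{T\,\est(T)}+T(\varepsilon+Lh)$. Lemma~\ref{lem:market}(ii) completes the proof.
\end{proof}

\begin{remark}[Improved Rates]
Refining the grid only improves the bound. With $K=T+1$, each metric is at most $\kappa(\sqrt{T\,\est(T)}+\varepsilon T+L)$, and the algorithm needs to know neither $\varepsilon$ nor $\est(T)$. For $\varepsilon=0$ and three of the oracle rates considered in~\cite{jsa}, the orders of growth compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
$\est(T)$ & Bound in~\cite{jsa} & Theorem~\ref{thm:det}\\
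\hline
$\log|\F|$ (finite class) & $T^{2/3}(\log|\F|)^{1/3}$ & $\sqrt{T\log|\F|}$\\
$m\log T$ (linear class of dimension $m$) & $T^{2/3}(m\log T)^{1/3}$ & $\sqrt{mT\log T}$\\
$\sqrt T$ & $T^{5/6}$ & $T^{3/4}$\\
\hline
\end{tabular}
\end{center}
Thus the exponent $2/3$, familiar from Lipschitz bandits, is not intrinsic to this problem.
\end{remark}

\begin{remark}[Role of the Shift]
Suppose that $S_t(1)>d_t$ and that the forecasts are exact at price $1$ and zero at all lower prices. With $q_t=p_t$, the operator would post $1$ forever and the oracle would never record an error. The shift exposes the mistake without any exploration. It makes the label inaccurate by at most $Lh$, which~\eqref{eq:oracle} treats like misspecification.
\end{remark}

\begin{remark}[Computation]
The proof uses only two properties of $p_t$: either $p_t=1$ or $\hat f_t(p_t)\ge d_t$, and either $p_t=0$ or $\hat f_t(p_t-h)<d_t$. Checking the endpoints and then bisecting finds such a price with $O(\log K)$ evaluations of $\hat f_t$, even if $\hat f_t$ is not monotone.
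\end{remark}

\subsection{Regret of the Original Algorithm}\label{sec:igw}

We now turn to inverse gap weighting. Let $e_t(p)=|\hat f_t(p)-S_t(p)|$, and let $M\ge1$ be a uniform bound on these errors. Write $\EE_t$ for the expectation over $p_t\sim\Delta_t$ given everything that precedes the draw, and put $V_t=\EE_t[e_t(p_t)^2]$.

\begin{proof}[Proof of Theorem~\ref{thm:jsa}(b)]
Let $r$ be a grid price nearest to $p_t^*$, so that $u_t(r)\le Lh+e_t(r)$. By~\eqref{eq:delta}, the quantity $u_t(p)-1/(2\gamma\Delta_t(p))$ does not depend on $p\in\grid$. Its mean under $\Delta_t$ thus equals its value at $r$:
\[
\EE_t[u_t(p_t)]-\frac K{2\gamma}=u_t(r)-\frac1{2\gamma\Delta_t(r)}
\le Lh+\frac\gamma2\Delta_t(r)e_t(r)^2\le Lh+\frac\gamma2V_t .
\]
Here we used $z\le \frac1{2w}+\frac w2z^2$ with $z=e_t(r)$ and $w=\gamma\Delta_t(r)$. With $w=\gamma$, the same inequality gives $\EE_t[e_t(p_t)]\le\frac1{2\gamma}+\frac\gamma2V_t$. Since $|y_t-d_t|\le u_t(p_t)+e_t(p_t)$,
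\begin{equation}\label{eq:igw}
\EE_t|y_t-d_t|\le Lh+\frac K\gamma+\gamma V_t .
\end{equation}

The oracle's loss in period $t$ is exactly $e_t(p_t)^2$. So~\eqref{eq:mis} and~\eqref{eq:oracle} give, on every sample path,
\begin{equation}\label{eq:path}
\sum_{t=1}^Te_t(p_t)^2\le\est(T)+\varepsilon^2T .
\end{equation}
Since $\exp(-z)\le1-z/2$ on $[0,1]$, we have $\EE_t\exp(-e_t(p_t)^2/M^2)\le\exp(-V_t/(2M^2))$. By successive conditioning,
\[
\EE\exp\Big(\frac1{M^2}\sum_{t=1}^T\big(\tfrac12V_t-e_t(p_t)^2\big)\Big)\le1 .
\]
Markov's inequality and~\eqref{eq:path} show that $\sum_tV_t\le2M^2D$ with probability at least $1-\delta$. On this event, summing~\eqref{eq:igw} with $\gamma=\sqrt{KT/D}$ gives
\begin{equation}\label{eq:final}
\sum_{t=1}^T\EE_t|y_t-d_t|\le LhT+(1+2M^2)\sqrt{KTD}.
\end{equation}
The right side is of order~\eqref{eq:target}, and Lemma~\ref{lem:market}(ii) transfers the bound to the three metrics.
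\end{proof}

The left side of~\eqref{eq:final} is the proxy regret of~\cite{jsa}, so this also proves their Theorem~4. Moreover, \eqref{eq:path} gives $\EE\sum_tV_t\le D$, so the bound~\eqref{eq:target} holds for the unconditional expectations of $U_T$, $C_T$, and $P_T$ as well.

\section{Discussion of Extensions}\label{sec:ext}

We record two complements, neither of which is needed for the results above.

\subsection{Noisy Observations}

Production is observed exactly in the model and algorithm of~\cite{jsa}, and Theorem~\ref{thm:det} relies on this. Their analysis also tolerates bounded noise, and so does the proof in Section~\ref{sec:igw} after one change.

Suppose the oracle's label is $S_t(p_t)+\xi_t$, where $|\xi_t|\le M$ and $\xi_t$ has mean zero given the past and $p_t$. Put $a_t=\hat f_t(p_t)-S_t(p_t)$, $b_t=\bar f(p_t;\theta_t)-S_t(p_t)$, and
\[
G_t=(a_t-\xi_t)^2-(b_t-\xi_t)^2=a_t^2-b_t^2-2\xi_t(a_t-b_t).
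\]
Then $\sum_tG_t\le\est(T)$ by~\eqref{eq:oracle}. Hoeffding's lemma states that a centered variable $\xi\in[-M,M]$ satisfies $\EE\exp(v\xi)\le\exp(v^2M^2/2)$ for all real $v$. Take $s=1/(8M^2)$ and use $(a_t-b_t)^2\le2a_t^2+2b_t^2$. Averaging over $\xi_t$ and then over $p_t$ gives
\[
\EE_t\exp(-sG_t)\le\EE_t\exp\big(-\tfrac s2a_t^2+\tfrac{3s}2\varepsilon^2\big)\le\exp\big(-\tfrac s4V_t+\tfrac{3s}2\varepsilon^2\big).
\]
Markov's inequality, applied as before, gives $\sum_tV_t\le4\est(T)+6\varepsilon^2T+32M^2\log(1/\delta)$ with probability at least $1-\delta$. Inequality~\eqref{eq:igw} is unchanged, so~\eqref{eq:target} follows.

\subsection{Fixed Cost Functions}\label{sec:fixed}

When costs do not vary, \cite{jsa} obtains regret $O(1)$ for constant demand and, by discretizing the demands and restarting in epochs, $O(\sqrt T)$ for varying demand. A single bisection rule covers both cases and improves the second bound.

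In period $t$, let $\alpha_t$ be the largest earlier price whose supply was below $d_t$, or $0$ if there is none. Let $\beta_t$ be the smallest earlier price whose supply was at least $d_t$, or $1$ if there is none. Post $p_t=(\alpha_t+\beta_t)/2$.

\begin{proposition}
With fixed costs, this rule satisfies $\max\{U_T,C_T,P_T\}\le\frac12(L+\bar d)(\lceil\log_2T\rceil+1)$. If the demand is also constant, all three metrics are at most $L+\bar d$. Neither bound requires $\ell$-smoothness.
\end{proposition}

\begin{proof}
By monotonicity, $[\alpha_t,\beta_t]$ contains $p_t^*$ and is one of the cells into which the earlier prices cut $[0,1]$. Posting $p_t$ halves this cell. Hence the cells used are distinct dyadic intervals, and $|p_t-p_t^*|\le(\beta_t-\alpha_t)/2$.

Let $J=\lceil\log_2T\rceil$. For each $0\le j<J$, the $2^j$ dyadic intervals of length $2^{-j}$ contribute at most $1/2$ to $\sum_t|p_t-p_t^*|$. All shorter intervals together contribute at most $T2^{-J-1}\le1/2$. With constant demand, $\beta_t-\alpha_t=2^{1-t}$, so the sum is at most $1$. Now apply the second bound in Lemma~\ref{lem:market}(ii).
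\end{proof}

\section{Conclusion}

The sign of the market imbalance tells the operator at which of two adjacent prices its forecast is at fault. Reporting that price to the oracle turns any regression guarantee into a pricing guarantee. This recovers the bound of Jalota, Sun, and Azizan without randomization and improves its rate from $T^{2/3}\est(T)^{1/3}$ to $\sqrt{T\,\est(T)}$. For their own algorithm, one identity and one exponential moment suffice.

\appendix

\section{Proof of Lemma~\ref{lem:market}}\label{app:lemma}

We drop the index $t$.

\paragraph{Part (i).} Allowing for zero production, the first-order condition of supplier $i$ is
\[
c_i'(x_i(p))=\max\{p,\,c_i'(0)\}.
\]
The right side is nondecreasing and $1$-Lipschitz in $p$. By the lower bound in~\eqref{eq:costs}, $x_i$ is therefore nondecreasing and $(1/\mu)$-Lipschitz. Also $x_i(0)=0$, since $c_i'(0)\ge0$. Summing over $i$ shows that $S$ is nondecreasing and $L$-Lipschitz, and that $0=S(0)<d=S(p^*)\le S(1)$.

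As $d>0$, some supplier $j$ has $x_j(p^*)>0$, and hence $c_j'(x_j(p^*))=p^*$. By monotonicity, any other clearing price induces the same individual quantities, so it also equals $c_j'(x_j(p^*))$.

\paragraph{Part (ii).} The unmet demand is at most $|S(p)-d|\le L|p-p^*|$. If $p\le p^*$, the cost and payment terms are nonpositive by monotonicity. Let $p>p^*$. At price $p$, supplier $i$ earns at least as much from $x_i(p)$ as from $x_i(p^*)$. Summing over $i$ gives the first inequality in
\[
\sum_{i=1}^n\big[c_i(x_i(p))-c_i(x_i(p^*))\big]\le p\,(S(p)-d)\le pS(p)-p^*d\le(S(p)-d)+\bar d\,(p-p^*).
\]
The last expression thus bounds both the cost and payment terms, and it is at most $(L+\bar d)(p-p^*)$. It is also at most $\kappa(S(p)-d)$, because the supplier $j$ above satisfies
\[
p-p^*=c_j'(x_j(p))-c_j'(x_j(p^*))\le\ell\,\big(x_j(p)-x_j(p^*)\big)\le\ell\,(S(p)-d).
\]
This last step is the only use of $\ell$-smoothness. \qed

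\end{document}
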